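# On the iteration count of the predictor–corrector algorithm for LCP: $O(n^{1/4}L)$ plus a term depending only on the matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Anstreicher showed that the $O(\sqrt n\,L)$-iteration predictor–corrector algorithm for the monotone linear complementarity problem (LCP) converges quadratically when a strictly complementary solution exists. We analyze the same algorithm, started near the central path, without that hypothesis. It reduces the gap by a factor $\exp(L)$ in $O(n^{1/4}L+n^{2.5}\log(2n\chi))$ iterations, where $\chi$ is a condition number of the matrix alone. The second term can be replaced by $2^{O(n)}$, and the exponent $\frac14$ is sharp. A variant that uses only Newton systems of the same form needs $O(L)$ of them, plus a similar additive term, and can attain the best leading constant possible for such methods. Under strict complementarity both algorithms converge quadratically. The analysis extends to $P_*(\kappa)$ matrices.

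*Key words:* Linear complementarity problem, predictor–corrector algorithm, iteration complexity, degeneracy, quadratic convergence.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $z=(x,s)$ with
$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^{\rm T}s=0 .$$
A point satisfying the first two conditions is feasible, and we call $\mu=x^{\rm T}s/n$ its gap. Our standing assumptions are:

(A1) A positive feasible point exists.

(A2) $M$ is a $P_*(\kappa)$ matrix for some $\kappa\ge0$. That is, for every $u$, the absolute sum of the negative products $u_j(Mu)_j$ is at most $h=1+4\kappa$ times the sum of the positive ones.

Monotone problems are those with $h=1$. A third condition will be used only where it is mentioned:

(A3) Some solution has $x+s>0$.

Throughout, $L=\ln(\mu^0/\mu^f)>0$, where $\mu^0$ is the initial gap and $\mu^f$ the required one. For integer data and the customary starting and stopping rules, $L$ is of the order of the data length. Arithmetic is exact, and the constants in $O(\cdot)$ are absolute.

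The predictor–corrector algorithm was introduced for linear programming (LP) by Mizuno, Todd and Ye [11], and carried over to LCP by Ji, Potra and Huang [6]. Ye and Anstreicher [19, Theorem 4.1] proved that, for monotone problems satisfying (A3), it combines $O(\sqrt n\,L)$ complexity with Q-quadratic convergence of the gap. The later results closest to ours are these:

- Miao [9] extended the theorem to $P_*(\kappa)$ matrices, with $O(h\sqrt n\,L)$ iterations. Ma, Végh and Vladu [8] recently obtained $O(\min\{h\sqrt n,\,n^{9/8}\sqrt h\})$ Newton steps per constant-factor reduction of the gap.
- Monteiro and Wright [13] showed that first-order methods of this type cannot converge superlinearly without (A3), and studied their asymptotic linear rate; see also [5]. Other search directions restore superlinear convergence (Mizuno [10], Stoer, Wechs and Mizuno [16], Sturm [17]). These local results do not lower the global bound.
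- For LP, Vavasis and Ye [18] gave an iteration bound depending only on the matrix, which was improved in [3]. Monteiro and Tsuchiya [12] bounded the predictor–corrector algorithm for LP by $O(n^{3.5}\log(\bar\chi^*+n)+n^2\log L)$ iterations, where $\bar\chi^*$ is a condition number of the constraint matrix. Matrix-dependent bounds for separable quadratic programs, by other methods, are given in [2].

The bound of [12] fails for LCP, because the algorithm can converge linearly over arbitrarily long stretches of the central path, even under (A3). We locate these stretches and determine their cost.

Let $V=\{(u,Mu):u\in\mathbb R^n\}$. A nonzero vector of $V$ is *elementary* if its support is minimal. Put
$$\chi=\inf_{\omega>0}\ \max\left\{\frac{|g_l|/\omega_l}{|g_i|/\omega_i}:\ g\text{ elementary},\ g_ig_l\ne0\right\},$$
where $\omega$ ranges over positive vectors in $\mathbb R^{2n}$. This is the optimized circuit imbalance of [3]. It does not depend on $q$. For integer $M$, Cramer's rule bounds it by the larger of $1$ and the greatest absolute minor of $M$.

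For monotone problems and a start in the usual neighborhood of the central path, we prove that the unmodified algorithm takes
$$O\big(n^{1/4}L+n^{2.5}\log(2n\chi)\big)$$
iterations. This improves on $O(\sqrt n\,L)$ when $L$ is large compared with $n^2\log(2n\chi)$. For smaller $L$ we retain the old bound. The result follows from an estimate that is two-sided on every instance, up to constant factors and additive terms. We then give a variant in which the coefficient of $L$ depends on neither $n$ nor $\kappa$.

Several ideas come from LP. Our critical values play the role of the crossover events of [18, 12]. Describing the central path by coordinatewise maxima and elementary vectors follows [1, 4]. Counting iterations by an integral along the path goes back to Sonnevend, Stoer and Zhao [15], who obtained exponents below $\frac12$ for special classes of LP. The growth rates $1,\sqrt\mu,\mu$ are familiar from the limit $\mu\to0$ [13]. We show that they govern the Newton direction along the whole path, outside a few bounded windows.

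Section 2 describes the algorithm, and Section 3 studies the path and the predictor direction. The convergence theorems are in Section 4. Section 5 shows that they are sharp.

## 2. The predictor–corrector algorithm

Write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. Let $e$ be the vector of ones, $\circ$ the componentwise product, and $\|\cdot\|$ the Euclidean norm. For an index $i$ of $z\in\mathbb R^{2n}$, let $i'=i\pm n$ be the complementary index. The letter $j$ ranges over $1,\dots,n$. Set
$$H=9hn,\qquad \mathcal N(\alpha)=\{z>0\text{ feasible}:\ \|Xs/\mu-e\|\le\alpha\}.$$
Under (A1) and (A2) the LCP has a solution, and for each $\mu>0$ there is a feasible *central point* with $Xs=\mu e$ [7].

Every direction $d=(d_x,d_s)$ below solves, for some $\gamma\ge0$,
$$Sd_x+Xd_s=\gamma\mu e-Xs,\qquad d\in V. \tag{1}$$
Fix $0<\beta\le1/(4h)$ and $z^0\in\mathcal N(\beta)$. From $z^k$, the predictor moves along the direction with $\gamma=0$ as far as $\mathcal N(2\beta)$ permits, with step length at most one. The corrector then takes a full step with $\gamma=1$ and gives $z^{k+1}$. For $h=1$ this is the algorithm of [19, Theorem 4.1].

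The following estimates are standard [7, 9, 11]. We prove them in order to fix the constants.

**Lemma 2.1.** *Let $z>0$, $g\in V$ and $r=(XS)^{-1/2}(Sg_x+Xg_s)$. Then*
$$-\kappa\|r\|^2\le g_x^{\rm T}g_s\le\tfrac14\|r\|^2,\qquad \|g_x\circ g_s\|\le h\|r\|^2/\sqrt8,$$
$$\max_i\frac{|g_i|}{z_i}\le\Big(\frac{h\,x^{\rm T}s}{\min_jx_js_j}\Big)^{1/2}\max_j\Big|\frac{g_j}{z_j}+\frac{g_{j'}}{z_{j'}}\Big|. \tag{2}$$

**Proof.** Put $u=(S/X)^{1/2}g_x$ and $v=(X/S)^{1/2}g_s$, so that $u+v=r$ and $u\circ v=g_x\circ g_s$. The positive products $u_jv_j$ sum to at most $\|r\|^2/4$, and (A2) bounds the negative ones. This gives the first line. It follows that $\|u\|^2+\|v\|^2\le h\|r\|^2$. Since $r_j=\sqrt{x_js_j}\,(g_j/z_j+g_{j'}/z_{j'})$, we obtain (2). □

In particular, (1) has a unique solution.

**Lemma 2.2.** *If $\alpha\le1/(2h)$, a corrector step maps $\mathcal N(\alpha)$ into $\mathcal N(h\alpha^2)$. It multiplies the gap by a number in $[1-h\alpha^2/(2n),\,1+\alpha^2/(2n)]$.*

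**Proof.** Here $\|r\|^2\le2\alpha^2\mu$, so $\|d_x\circ d_s\|\le h\alpha^2\mu/\sqrt2<\mu$. The products along the step are $(1-\theta)Xs+\theta\mu e+\theta^2d_x\circ d_s$. They stay positive for $0\le\theta\le1$, and hence so does the point. The new gap is $\mu+d_x^{\rm T}d_s/n$. It lies in the stated range and is at least $\frac78\mu$. Thus the new centrality error is at most $\frac87h\alpha^2/\sqrt2\le h\alpha^2$. □

Taking $\alpha=2\beta$ shows that $z^{k+1}\in\mathcal N(\beta)$, and that the corrector multiplies the gap by a number in
$$[1-\beta/(2n),\ 1+2\beta^2/n]. \tag{3}$$

For the predictor at $z=z^k$, put $w=Xs/\mu$, $\delta=d_x\circ d_s/\mu$ and $\bar\delta=e^{\rm T}\delta/n$. The gap of $z+\theta d$ is $\pi(\theta)\mu$, where $\pi(\theta)=1-\theta+\theta^2\bar\delta$. Lemma 2.1 gives $\|\delta\|\le hn/\sqrt8$ and $-\kappa\le\bar\delta\le\frac14$. Hence on $[0,1]$,
$$\tfrac12\le-\pi'(\theta)\le h,\qquad \pi(\theta)\le(1-\theta/2)^2\le\exp(-\theta). \tag{4}$$
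The step $\theta^k$ is the largest number in $[0,1]$ such that
$$\|(1-\theta)(w-e)+\theta^2(\delta-\bar\delta e)\|\le2\beta\,\pi(\theta)\qquad(0\le\theta\le\theta^k). \tag{5}$$
If $\pi(\theta^k)=0$, the algorithm stops with a solution and we set $\mu^{k+1}=0$. Define
$$\rho_k=\ln(\mu^k/\mu^{k+1}),\qquad \psi=\|\delta-\bar\delta e\|+\tfrac12\max\{0,-\bar\delta\}\le\tfrac32\|\delta\| .$$

**Lemma 2.3.** *We have $\theta^k\ge\min\{\frac12,\sqrt{\beta/(2\psi)}\}$, $\ 1-\theta^k\le\psi/\beta$, and $\rho_k\ge\theta^k/2\ge\sqrt{\beta/(8hn)}$.*

**Proof.** The inequality in (5) holds whenever $\theta^2\psi\le\beta(1-\theta)$, which gives the first two claims. As $\psi\le hn$, we get $\theta^k\ge\sqrt{\beta/(2hn)}\ge4\beta^2/n$. By (3) and (4), $\rho_k\ge\theta^k-2\beta^2/n\ge\theta^k/2$. □

## 3. Technical results

We first build a model of the central path. Fix any solution $z^*$ for the rest of the paper. We use Rockafellar's conformal decomposition [14]: every $y\in V$ is a sum of at most $2n$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of $y$.

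**Lemma 3.1.** *Let $z\in\mathcal N(\frac12)$ have gap $\mu$, and let $\tilde z$ be feasible with $\tilde x_j\tilde s_j\le3\mu$ for all $j$. Then $\tilde z\le Hz$.*

**Proof.** Each number
$$(\tilde x_j-x_j)(\tilde s_j-s_j)=\tilde x_j\tilde s_j+x_js_j-(\tilde x_js_j+x_j\tilde s_j)$$
is at most $\frac92\mu$. By (A2), each is therefore at least $-\frac92h(n-1)\mu$. Hence $\tilde x_js_j+x_j\tilde s_j\le\frac92hn\mu$. Divide by $x_js_j\ge\mu/2$. □

Call an elementary vector $g$ *admissible* if $g_l<0$ implies $z^*_l>0$. Attach to it the following monomials in $\mu$:
$$\frac{z_l^*}{|g_l|}\ \ (g_l<0),\qquad \frac{\mu}{g_lz^*_{l'}}\ \ (g_l>0,\ z^*_{l'}>0),\qquad \sqrt{\frac{\mu}{g_lg_{l'}}}\ \ (g_l>0,\ g_{l'}>0).$$
There are at most $3n$ of them. There is at least one, since otherwise $z^*+\lambda g$ would be a solution for all $\lambda\ge0$, contrary to Lemma 3.1. Let $\lambda_g(\mu)$ be their minimum, and define
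$$f_i(\mu)=\max\big(\{z_i^*\}\cup\{\lambda_g(\mu):\ g\text{ admissible},\ g_i=1\}\big).$$

**Lemma 3.2.** *If $z\in\mathcal N(\frac12)$ has gap $\mu$, then $H^{-1}f_i(\mu)\le z_i\le H^2f_i(\mu)$ for all $i$.*

**Proof.** For admissible $g$, the point $z^*+\lambda_g(\mu)g$ is feasible. Expanding its complementary products, with $g$ replaced by its positive part, bounds them by $3\mu$. Lemma 3.1, applied to these points and to $z^*$, gives the left inequality.

For the right inequality we may assume $z_i>2z_i^*$. A conformal decomposition of $z-z^*$ then has a summand $\lambda g$ with $g_i=1$ and $\lambda\ge z_i/(4n)$. Conformity gives $\lambda|g_l|\le z_l^*$ when $g_l<0$, so $g$ is admissible. It also gives $\lambda g_l\le z_l$ when $g_l>0$. For the indices defining the second and third kinds of monomial, respectively,
$$\lambda g_lz^*_{l'}\le Hz_lz_{l'}\le\tfrac32H\mu,\qquad \lambda^2g_lg_{l'}\le\tfrac32\mu .$$
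Thus $\lambda\le\frac32H\lambda_g(\mu)$, and $z_i\le6nHf_i(\mu)\le H^2f_i(\mu)$. □

Let $\mathcal M_i$ consist of the monomials attached to admissible $g$ with $g_i=1$, together with the constant $z_i^*$ if it is positive. Call $c>0$ a *critical value* if
$$P(c)/|g_i|=Q(c)/|g_l| \tag{6}$$
for some elementary $g$, some $i,l$ in its support (possibly $i=l$), and some $P\in\mathcal M_i$ and $Q\in\mathcal M_l$ with different exponents.

The function $f_i$ is positive and continuous, and at each point it equals a member of $\mathcal M_i$. On an interval without critical values it is therefore a single monomial. Denote its exponent by $\sigma_i(\mu)\in\{0,\frac12,1\}$, and put
$$J(\mu)=\{j:\ \sigma_j(\mu)=\sigma_{j'}(\mu)=\tfrac12\},\qquad m(\mu)=|J(\mu)|.$$
Thus $m(\mu)$ counts the pairs that look degenerate at scale $\mu$.

**Lemma 3.3.** *There are at most $2^{O(n)}$ critical values. There is also a set of at most $3n^2$ numbers such that each critical value is within a factor $(2\chi)^6$ of one of them.*

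**Proof.** An elementary vector is determined up to scaling by its support. So there are at most $4^n$ of them up to scaling, and $|\mathcal M_i|\le3n4^n+1$. Each equation (6) has one root, which proves the first claim.

Choose $\omega$ for which the maximum defining $\chi$ is at most $2\chi$. For $P\in\mathcal M_i$, the function $P/\omega_i$ is within a factor $2\chi$ of one of the reference monomials
$$z_l^*/\omega_l\ \ (z_l^*>0),\qquad \mu/(\omega_lz^*_{l'})\ \ (z_{l'}^*>0),\qquad \sqrt{\mu/(\omega_l\omega_{l'})}$$
having the same exponent. Each of these three families has at most $n$ members, so they cross in at most $3n^2$ points. If (6) holds, two reference monomials agree at $c$ within a factor $(2\chi)^3$. Their exponents differ by at least $\frac12$, so $c$ is within a factor $(2\chi)^6$ of their crossing point. □

For $0<\varepsilon<1$, say that $\mu$ is *$\varepsilon$-separated* if $(\varepsilon\mu,\mu/\varepsilon)$ contains no critical value. In that case put $\eta=\varepsilon$ if $m(\mu)=0$, and $\eta=\sqrt\varepsilon$ otherwise.

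**Lemma 3.4.** *Let $z\in\mathcal N(\frac12)$ have an $\varepsilon$-separated gap $\mu$, with $\varepsilon<H^{-12}$. Then $\sigma_j+\sigma_{j'}=1$ for all $j$. For every function $a:\{0,\frac12,1\}\to[0,1]$ with $a(0)=0$, there is $y\in V$ such that*
$$|y_i-a(\sigma_i)z_i|\le H^5\eta\,z_i\quad\text{for all } i.$$

**Proof.** Lemma 3.2 at central points gives $H^{-4}\le f_j(\nu)f_{j'}(\nu)/\nu\le H^2$ for every $\nu>0$. Comparing $\nu=\mu$ with $\nu=\varepsilon\mu$ yields $\varepsilon^{|\sigma_j+\sigma_{j'}-1|}\ge H^{-6}$, which forces $\sigma_j+\sigma_{j'}=1$. In particular, if $m(\mu)=0$, every $\sigma_i$ is $0$ or $1$.

Decompose $z-z^*$ conformally. Each summand $g$ satisfies $|g_i|\le|z_i-z_i^*|\le Hz_i\le H^3f_i$ for all $i$. Choose $i$ maximizing $|g_i|/f_i$, and put $\sigma(g)=\sigma_i$. If $g_l\ne0$ and $\sigma_l\ne\sigma_i$, then
$$\frac{|g_l|/f_l}{|g_i|/f_i}=(\mu/c)^{\sigma_i-\sigma_l}$$
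for a critical value $c$. This ratio is at most one, so by separation it is at most $\eta$. Hence
$$|g_l|\le H^3\eta f_l\le H^4\eta z_l\quad\text{whenever }\sigma_l\ne\sigma(g).$$
Likewise, if $\sigma_l>0$ and $z_l^*>0$, the constant $z_l^*$ and the monomial representing $f_l$ cross at a critical value. Since $z_l^*\le f_l$, we get $z_l^*\le\eta f_l\le H\eta z_l$.

Now take $y=\sum_g a(\sigma(g))\,g$. Then
$$y_l-a(\sigma_l)z_l=\sum_g\big(a(\sigma(g))-a(\sigma_l)\big)g_l-a(\sigma_l)z_l^*,$$
and the right side has absolute value at most $(2nH^4+H)\eta z_l\le H^5\eta z_l$. □

This yields our key estimate, which takes the place of [19, Theorem 3.6].

**Theorem 3.5.** *Under the hypotheses of Lemma 3.4, the predictor direction satisfies $|d_i/z_i+\sigma_i|\le H^6\eta$ for all $i$.*

**Proof.** Take $a(\sigma)=\sigma$ in Lemma 3.4 and put $g=d+y\in V$. Since $d_j/z_j+d_{j'}/z_{j'}=-1$, we have $|g_j/z_j+g_{j'}/z_{j'}|\le2H^5\eta$. By (2),
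$$|d_i/z_i+\sigma_i|\le(2\sqrt{2hn}+1)H^5\eta\le H^6\eta.\qquad\square$$

## 4. Iteration count and quadratic convergence

Define $\varphi(m)=\beta^{-1/2}\min\{m,n-m\}^{1/4}$ for $0\le m<n$, and $\varphi(n)=1$. Put
$$\Phi=\int_{\mu^f}^{\mu^0}\varphi(m(\mu))\,\frac{d\mu}{\mu},\qquad E=\sqrt{h/\beta}\;n^{2.5}\ln(hn\chi/\beta),\qquad \varepsilon_0=\beta^2H^{-15}.$$

**Theorem 4.1.** *Assume* (A1), (A2), *$0<\beta\le1/(4h)$ and $z^0\in\mathcal N(\beta)$. Let $N$ be the number of iterations needed to reach $\mu^k\le\mu^f$.*

(i) *We have $N\le1+\sqrt{8hn/\beta}\,L$, and also*
$$N=O(\beta^{-1/2}n^{1/4}L+E).$$
*In the latter bound $E$ may be replaced by $2^{O(n)}\sqrt{h/\beta}\,\ln(h/\beta)$.*

(ii) $\ \frac19\Phi-O(E)\le N\le4\Phi+O\big(E+n^2\ln(2+L)\big)$.

(iii) *Let $c_0>0$ be a lower bound for the critical values, and suppose $0<\mu^k\le\varepsilon_0c_0$. If* (A3) *holds, then*
$$\mu^{k+1}\le\frac{H^7}{\beta c_0}(\mu^k)^2 .$$
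*Otherwise $\frac14\le\varphi(m^*)\rho_k\le9$, where $m^*\ge1$ is the number of indices $j$ with $x_j=s_j=0$ in every solution.*

For $h=1$ and constant $\beta$, parts (i) and (iii) contain Theorem 4.1 of [19]. The last claim of (iii) is a quantitative form of the local behavior studied in [13]. We need two lemmas for the proof.

**Lemma 4.2.** *Let $\mu^k$ be $\varepsilon$-separated with $\varepsilon\le\varepsilon_0$, and let $m=m(\mu^k)$. If $m=0$, then $\mu^{k+1}/\mu^k\le H^7\varepsilon/\beta\le\sqrt\varepsilon$. If $m\ge1$, then $\frac14\le\varphi(m)\rho_k\le9$.*

**Proof.** Let $e_J$ be the indicator vector of $J(\mu^k)$. We have $\delta_j=w_j(d_j/z_j)(d_{j'}/z_{j'})$ and $e^{\rm T}w=n$. As $H^6\eta\le1$, Theorem 3.5 gives
$$\|\delta-\tfrac14w\circ e_J\|_1\le2nH^6\eta\le\tfrac14H^7\eta\le\tfrac14\beta. \tag{7}$$
If $m=0$, Lemma 2.3 gives $\pi(\theta^k)\le\psi/\beta+\|\delta\|\le2\|\delta\|/\beta$. Now (3) and (7), with $\eta=\varepsilon$, prove the claim.

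Let $m\ge1$. By (7), $e^{\rm T}\delta\ge\frac3{16}-\frac1{16}>0$, so $\psi=\|\delta-\bar\delta e\|$. Also $\|\delta-\frac14e_J\|\le\beta/2$. Projecting orthogonally to $e$ gives
$$\Big|\psi-\tfrac14\sqrt{m(n-m)/n}\Big|\le\beta/2\le\tfrac18. \tag{8}$$
If $m=n$, then $\psi\le\beta/2$, so $\theta^k\ge\frac12$ and $\rho_k\ge\frac14$. Moreover $\pi(\theta^k)\ge\pi(1)=\bar\delta\ge\frac3{16}$, so $\rho_k\le2$ by (3).

If $m<n$, write $\varphi=\varphi(m)\ge2$. The number $m(n-m)/n$ lies between $\frac12\min\{m,n-m\}$ and $\min\{m,n-m\}$. Hence (8) implies
$$\beta\varphi^2/20\le\psi\le\beta\varphi^2/2 .$$
Lemma 2.3 gives $\rho_k\ge1/(2\varphi)$. For the reverse bound put $\theta=\theta^k$ and $\pi=\pi(\theta)$. Since $\bar\delta>0$, we have $\pi>0$ and $1-\theta\le\pi$. Thus (5) gives $\theta^2\psi\le3\beta\pi$, and
$$-\ln\pi\le\frac{1-\pi}{\sqrt\pi}\le\frac{\theta}{\sqrt\pi}\le\frac{\sqrt{60}}{\varphi}.$$
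By (3), the corrector adds at most $\beta/n\le1/\varphi$ to $\rho_k$. So $\rho_k\le9/\varphi$. □

The second lemma says that a degenerate stretch cannot be skipped.

**Lemma 4.3.** *Let $I$ be an interval of values of $\ln\mu$ on which no $\mu$ is critical and $m(\mu)\ge1$. For every $k$, the set $I\cap[\ln\mu^{k+1},\ln\mu^k]$ has length at most $16\ln H+1$.*

**Proof.** Choose $i$ with $\sigma_i=\frac12$ on $I$. Suppose the predictor segment $z(\theta)=z^k+\theta d$ has gaps $\nu,r\nu,r^2\nu$ at $\theta_1<\theta_2<\theta_3$, all with logarithms in $I$. By (4),
$$\frac{\theta_3-\theta_2}{\theta_3-\theta_1}\le2h\,\frac{r-r^2}{1-r^2}\le2hr .$$
As $z(\theta)$ is affine, $z_i(\theta_2)\le2hr\,z_i(\theta_1)+z_i(\theta_3)$. These points lie in $\mathcal N(\frac12)$, so Lemma 3.2 gives $\sqrt r/H\le H^2(2h+1)r$. Hence $r^2\ge H^{-16}$. By (3), the corrector lowers $\ln\mu$ by less than one. □

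**Proof of Theorem 4.1.** The first bound in (i) follows from Lemma 2.3. Put $t_k=\ln\mu^k$ and $\Gamma=\ln(1/\varepsilon_0)$. Consider the points within distance $\Gamma$ of the logarithm of a critical value. By Lemma 3.3 they are covered by at most $p$ closed intervals of length $\ell_0\ge\Gamma$, which we call windows. We may take either
$$p=3n^2,\ \ \ell_0=2\Gamma+12\ln(2\chi),\qquad\text{or}\qquad p=2^{O(n)},\ \ \ell_0=2\Gamma .$$
Let $W=p\ell_0\sqrt{hn/\beta}$. By Lemma 2.3 the windows contain $O(W)$ of the $t_k$. The first choice gives $W=O(E)$, and the second gives the alternative term in (i).

The rest of $(\ln\mu^f,\ln\mu^0]$ consists of at most $p+1$ intervals, on each of which $m$ is constant. Let $I$ be one of them, with endpoints $t_-\le t_+$ and length $\ell$.

Suppose $m=0$ on $I$. A point $t_k\in I$ is at distance at least $\Gamma+\min\{t_k-t_-,t_+-t_k\}$ from the logarithm of every critical value. Lemma 4.2 gives
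$$\rho_k\ge1+\tfrac12\min\{t_k-t_-,\ t_+-t_k\}.$$
So $t_+-t_k$ grows geometrically in the upper half of $I$, and $t_k-t_-$ shrinks geometrically in the lower half. Since every step has length at least one, $I$ contains $O(\ln(2+\ell))$ of the $t_k$.

Suppose $m\ge1$ on $I$. By Lemma 4.2, $I$ contains at most $1+4\varphi(m)\ell$ of the $t_k$. The disjoint intervals $(t_{k+1},t_k]$ cover $I$, and at most one of those meeting $I$ has $t_k\notin I$. By Lemmas 4.2 and 4.3, $I$ therefore contains at least $\frac19\varphi(m)(\ell-16\ln H-1)$ of the $t_k$.

Since $\varphi\le\beta^{-1/2}n^{1/4}$, the windows contribute at most $W$ to $\Phi$. Summing over the intervals proves (ii). Using $\ln(2+\ell)\le1+\ell$ instead proves the second bound in (i), for either choice of windows.

For (iii), note that the exponents are constant on $(0,c_0)$, and that complementary exponents sum to one there by Lemma 3.4. Let $J$ be the value of $J(\mu)$ on this interval. If $j\in J$, then $f_j$ and $f_{j'}$ tend to zero with $\mu$, so Lemmas 3.1 and 3.2 force $x_j=s_j=0$ in every solution. If $j\notin J$, one of $f_j,f_{j'}$ is a positive constant. By Lemma 3.2 the central points are bounded as $\mu\to0$, and any limit point is a solution with $x_j+s_j>0$ for all $j\notin J$. Hence $|J|=m^*$, and (A3) holds exactly when $J$ is empty. Apply Lemma 4.2 with $\varepsilon=\mu^k/c_0$. □

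The factor $n^{1/4}$ arises because the predictor must stay in $\mathcal N(2\beta)$. We now remove it, still solving only systems of the form (1). Fix an integer $T$ with $2^T\ge H/\beta$, and let $b=\lceil\log_2(16T^2)\rceil$. Then $T\ge6$ and $b\le2T$.

**Variant.** Starting in $\mathcal N(\beta)$, repeat the following cycle.

1. Perform one predictor–corrector iteration. If the gap falls by a factor of at least $16$, end the cycle. Otherwise call the new point $\bar z$ and its gap $\bar\mu$.
2. Take $b$ corrector steps, reaching a point with gap $\mu$, and put $\nu=4^{-T}\mu$. Then take $T+b$ full steps from (1), each with right side $\nu e-Xs$, abandoning the attempt if a point is not positive. If the last point lies in $\mathcal N(\beta)$ and has gap at most $2\cdot4^{-T}\bar\mu$, accept it and end the cycle.
3. Otherwise return to $\bar z$, and perform predictor–corrector iterations until the gap is at most $4^{-T}\bar\mu$.

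**Theorem 4.4.** *Under the hypotheses of Theorem 4.1, the variant reaches a gap of at most $\mu^f$ after solving at most*
$$\Big(1+O\Big(\frac{\ln T}{T}\Big)\Big)\frac{L}{\ln4}+O\Big(\sqrt{h/\beta}\;n^{2.5}\,(T^2+\ln\chi)\Big)$$
*systems. The second term may be replaced by $2^{O(n)}\sqrt{h/\beta}\,T^2$. The number of systems is also $O(\sqrt{hn/\beta}\,(L+T))$. If* (A3) *holds, then eventually only Step 1 is executed, and the gap converges Q-quadratically or reaches zero.*

The proof rests on the following lemma.

**Lemma 4.5.** *Step 2 succeeds if no critical value is within a factor $2^{97T^2}$ of $\bar\mu$.*

**Proof.** Let $\xi=2^{-32T^2}$. By Lemma 2.2, after $r$ correctors the centrality error is at most $4^{-2^r}/h$. So the point $z$ reached after $b$ correctors has $\|w-e\|\le\xi$, and the same lemma gives $\mu/\bar\mu\in[0.9,1.1]$. Thus $\mu$ is $\xi^3$-separated, and Lemma 3.4 applies with $H^5\eta\le\xi$.

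Let $z^{(r)}$ be the Newton iterates, with $z^{(0)}=z$. We compare them with the model points $\hat z^{(r)}_i=a_r(\sigma_i)z_i$, where $a_0\equiv1$ and
$$a_{r+1}(0)=1,\qquad a_{r+1}(1)=4^{-T},\qquad a_{r+1}(\tfrac12)=\tfrac12\Big(a_r(\tfrac12)+\frac{4^{-T}}{a_r(\frac12)}\Big).$$
The last recursion is Heron's iteration for the square root $2^{-T}$. All three sequences are nonincreasing and lie in $[4^{-T},1]$. The products $p_{jr}=a_r(\sigma_j)a_r(\sigma_{j'})$ also lie in $[4^{-T},1]$. The true and model iterates satisfy
$$\frac{x_j^{(r+1)}}{x_j^{(r)}}+\frac{s_j^{(r+1)}}{s_j^{(r)}}=1+\frac{\nu}{x_j^{(r)}s_j^{(r)}},\qquad
\frac{\hat x_j^{(r+1)}}{\hat x_j^{(r)}}+\frac{\hat s_j^{(r+1)}}{\hat s_j^{(r)}}=1+\frac{4^{-T}}{p_{jr}}. \tag{9}$$
Lemma 3.4 with $a=1-a_r$ provides $\tilde z^{(r)}\in z+V$ such that $|\tilde z^{(r)}-\hat z^{(r)}|\le\xi z\le4^T\xi\,\hat z^{(r)}$. Put
$$\tau_r=4^T\xi+\max_i|z_i^{(r)}/\hat z_i^{(r)}-1| .$$

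Suppose $\tau_r\le\frac1{10}$. Then $z^{(r)}>0$, and its complementary products are within a factor $2\cdot4^T$ of one another. Substitute $\tilde z^{(r+1)}$ for $z^{(r+1)}$ in the first equation of (9), and compare with the second, in which every fraction is at most one. Each fraction on the left differs from its model by at most $\tau_r/0.9$, and the one on the right by at most $2\tau_r/0.9^3$. The residual is therefore at most $5\tau_r$. Applying (2) at $z^{(r)}$ to $z^{(r+1)}-\tilde z^{(r+1)}\in V$ gives
$$|z^{(r+1)}-\tilde z^{(r+1)}|\le5\tau_r2^T\sqrt{2hn}\;z^{(r)}\le5.5\,\tau_r8^T\sqrt{2hn}\;\hat z^{(r+1)} .$$
Hence $\tau_{r+1}\le(2+5.5\cdot8^T\sqrt{2hn})\tau_r\le H8^T\tau_r\le16^T\tau_r$. Since $\tau_0=4^T\xi$, induction gives $\tau_r\le2^{-16T^2}$ for all $r\le T+b\le3T$. In particular, all the iterates are positive.

In Heron's iteration the quantity $(a_r(\frac12)-2^{-T})/(a_r(\frac12)+2^{-T})$ is squared at each step. It starts below $\exp(-2^{-T})$, so at $r=T+b$ it is at most $\exp(-2^b)\le2^{-16T^2}$. Consequently every product of the last iterate equals $\nu$ up to a relative error of at most $2^{-15T^2}$. Its centrality error is at most $2\sqrt n\,2^{-15T^2}\le\beta$, and its gap is at most $2\cdot4^{-T}\bar\mu$. □

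**Proof of Theorem 4.4.** A cycle ending in Step 1 solves two systems and lowers $\log_4\mu$ by at least two. A cycle ending in Step 2 solves $T+2b+2$ systems and lowers $\log_4\mu$ by at least $T-\frac12$. Apart from the final cycle, cycles of these two kinds are accounted for by the first term of the bound.

By Lemma 2.3, any cycle solves $O(T\sqrt{hn/\beta})$ systems. The values $\bar\mu$ of the cycles reaching Step 3 differ from one another by factors of at least $4^T$, so there are $O(1+L/T)$ such cycles. By Lemmas 4.5 and 3.3, their values $\ln\bar\mu$ lie in at most $3n^2$ intervals of length $O(T^2+\ln\chi)$, and also in $2^{O(n)}$ intervals of length $O(T^2)$. Their number is therefore $O(n^2(T^2+\ln\chi)/T)$, and also at most $2^{O(n)}T$. Multiplying these counts by the cost of a cycle gives the three bounds. The last assertion follows from Theorem 4.1(iii). □

## 5. Concluding remarks

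With the smallest permitted $T$, the variant has an absolute constant as its coefficient of $L$. With $T=\lceil L^{1/4}\rceil$ it solves $(1+o(1))L/\ln4$ systems as $L\to\infty$, uniformly over all problems with given $n$, $\kappa$ and $\beta$. The leading terms of both theorems are sharp, in the following sense.

**Proposition 5.1.** (i) *For each $n\ge2$ there is a monotone LCP with $\chi=1$ and a unique, strictly complementary solution, such that for every $L$, from a suitable central point, the predictor–corrector algorithm needs at least $\frac19\beta^{-1/2}\lfloor n/2\rfloor^{1/4}L-O(E)$ iterations.*

(ii) *For $M=I$ and $q=0$, every method that moves along solutions of* (1), *with $\gamma\ge0$ and step lengths in $[0,1]$, needs at least $L/\ln4$ steps.*

**Proof.** (i) Let $q=e$, and let $M$ be diagonal with $\lfloor n/2\rfloor$ ones and the remaining entries zero. The only solution is $z^*=(0,e)$. For $\mu>1$ we have $f_j=f_{j'}=\sqrt\mu$ where $M_{jj}=1$, and $f_j=\mu$, $f_{j'}=1$ elsewhere. So $m(\mu)=\lfloor n/2\rfloor$ for $\mu>1$. Apply Theorem 4.1(ii) with $\mu^f=1$ and $\mu^0=\exp(L)$.

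(ii) This is the example of [19, Proposition 5.1], taken in $n$ dimensions. Here $s=x$, and (1) gives $d_x\ge-x/2$. So a step divides the gap by at most four. □

For monotone problems and constant $\beta$, the worst-case ratio $N/L$ of the original algorithm is thus of exact order $n^{1/4}$ as $L\to\infty$, whether or not (A3) is assumed. The lower bound in (ii) does not apply to methods with other search directions, such as those of [10, 16, 17]. We make no claim that our additive terms are optimal, and we obtain no improvement on $O(\sqrt n\,L)$ in the range where they dominate.

## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than simplex," *Proceedings of FOCS* (2022).

[2] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465 (2026).

[3] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," *Mathematical Programming* 204 (2024).

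[4] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column," *Proceedings of STOC* (2024).

[5] A.S. El-Bakry, R.A. Tapia and Y. Zhang, "On the convergence rate of Newton interior-point methods in the absence of strict complementarity," *Computational Optimization and Applications* 6 (1996).

[6] J. Ji, F.A. Potra and S. Huang, "Predictor–corrector method for linear complementarity problems with polynomial complexity and superlinear convergence," *Journal of Optimization Theory and Applications* 85 (1995).

[7] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538 (Springer, 1991).

[8] H. Ma, L.A. Végh and A. Vladu, "Newton steps are faster for linear complementarity problems," arXiv:2611.07815 (2026).

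[9] J. Miao, "A quadratically convergent $O((\kappa+1)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem," *Mathematical Programming* 69 (1995).

[10] S. Mizuno, "A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition," *Mathematics of Operations Research* 21 (1996).

[11] S. Mizuno, M.J. Todd and Y. Ye, "On adaptive-step primal–dual interior-point algorithms for linear programming," *Mathematics of Operations Research* 18 (1993).

[12] R.D.C. Monteiro and T. Tsuchiya, "A new iteration-complexity bound for the MTY predictor–corrector algorithm," *SIAM Journal on Optimization* 15 (2005).

[13] R.D.C. Monteiro and S.J. Wright, "Local convergence of interior-point algorithms for degenerate monotone LCP," *Computational Optimization and Applications* 3 (1994).

[14] R.T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in: *Combinatorial Mathematics and Its Applications* (University of North Carolina Press, 1969).

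[15] G. Sonnevend, J. Stoer and G. Zhao, "On the complexity of following the central path of linear programs by linear extrapolation II," *Mathematical Programming* 52 (1991).

[16] J. Stoer, M. Wechs and S. Mizuno, "High order infeasible-interior-point methods for solving sufficient linear complementarity problems," *Mathematics of Operations Research* 23 (1998).

[17] J.F. Sturm, "Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists," *Mathematics of Operations Research* 24 (1999).

[18] S.A. Vavasis and Y. Ye, "A primal–dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996).

[19] Y. Ye and K. Anstreicher, "On quadratic and $O(\sqrt n\,L)$ convergence of a predictor–corrector algorithm for LCP," *Mathematical Programming* 62 (1993) 537–551.
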